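# Face-by-face complexity of direct search on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible direct-search methods for linearly constrained problems poll along directions taken from an approximate tangent cone. Near a degenerate face this cone may have exponentially many generators, and the standard complexity analysis charges the cost of the worst cone to each of $\mathcal O(\epsilon^{-2})$ iterations. This raises the question of how many iterations can actually be spent at a given face.

We study this question on a polytope in $\mathbb R^n$, for objectives with Lipschitz gradient. The methods considered rely on deterministic or probabilistic feasible descent, use a quadratic forcing function, and expand the step after each success. Uniformly in the objective, the expected number of iterations before $\epsilon$-criticality is $\mathcal O(\epsilon^{-1})$ at vertices, $\mathcal O(\epsilon^{-3/2})$ at edges, and $o(\epsilon^{-2})$ at two-dimensional faces. Under complete polling, random polling order, or deterministic descent with finitely many directions, the first two bounds drop to $\mathcal O(\log^{n+1}(1/\epsilon))$ and $\mathcal O(\epsilon^{-1}\log^n(1/\epsilon))$. Deterministic examples show that these powers of $\epsilon$ are optimal and that the power of the logarithm at vertices must grow linearly with $n$. They also show that every face of dimension at least three can take $\Omega(\epsilon^{-2})$ iterations. Only the cones of such faces enter the $\epsilon^{-2}$ term of the evaluation complexity.

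## 1 Introduction

Direct search minimizes a function by comparing its current value with its values at a few nearby poll points. Under linear constraints, these points are kept feasible by drawing the directions from the cone tangent to the nearly active constraints. This mechanism is due to Lewis and Torczon [14], and Kolda, Lewis, and Torczon [12] tied the set of nearly active constraints to the step size. If those constraints are linearly independent, at most $2n$ directions generate the cone. Otherwise the generators must be enumerated [1, 13], and there may be exponentially many.

Gratton, Royer, Vicente, and Zhang [7] extended the unconstrained complexity theory of [18, 6] to these methods. They ask the polling sets to satisfy a feasible descent property, either surely or with sufficient probability. They then bound the evaluations needed to reach an $\epsilon$-critical point by $\mathcal O(r\max\{\kappa^{-2},\eta^{-2}\}\epsilon^{-2})$. Here $r$ is the size of the largest polling set, while $\kappa$ and $\eta$ describe the worst tangent and normal cones. A single degenerate vertex can thus multiply the whole bound by an exponential factor. In their experiments, however, degeneracy affected on average fewer than 2% of the iterations [7, Appendix A].

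Complexity bounds have since been obtained for line-search methods on boxes [4], for polling sets that cover all short feasible displacements [16], and for feasible-direction methods with exact line searches [9]. Identification results [15, 4] describe the working set near a limit point. For each fixed objective, bounds of order $\epsilon^{-2}$ can often be refined to $o(\epsilon^{-2})$ [8], but that refinement is not uniform and leaves the worst case unchanged. To our knowledge, none of these works bounds the number of iterations that use a given cone.

In this paper, we attach to each iteration the face cut out by its nearly active constraints, and we count iterations according to the dimension of that face. We assume a bounded feasible region, a quadratic forcing function, and step expansions. The table gives the worst-case expected counts, with $\mathrm L=\log(1/\epsilon)$.

| Dimension of the face | Feasible descent alone | Standard polling |
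|---|---|---|
| $0$ | $\Theta(\epsilon^{-1})$ | $\mathcal O(\mathrm L^{n+1})$, $\Omega(\mathrm L^{\lceil n/5\rceil})$ |
| $1$ | $\Theta(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-1}\mathrm L^{n})$, $\Omega(\epsilon^{-1})$ |
| $2$ | $o(\epsilon^{-2})$, $\Omega(\epsilon^{-2}\mathrm L^{-2})$ | the same |
| $\ge3$ | $\Theta(\epsilon^{-2})$ | the same |

Standard polling (Assumption 5.1) covers generating set search with fixed generators in any order, as well as the three strategies of [7] when polled in random order. If feasible descent holds surely, the count at edges under standard polling is $\Theta(\epsilon^{-1})$. The upper bounds hold on every polytope. The lower bounds come from deterministic runs that halve and double the step size. Those for vertices, and the bound $\epsilon^{-3/2}$, are attained on cubes. The others are attained at every face of the given dimension of every polytope.

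The first two rows reflect a feature specific to constraints. The method stops approaching a face at a distance comparable to the step size $\alpha$. The remaining slack stores a decrease of order $\alpha$, whereas a successful step only has to gain order $\alpha^2$. Feasible descent alone allows this reserve to be spent in order $1/\alpha$ installments. Under standard polling, drawing on a slack tends to cost a fixed fraction of what it stores. One slack can still be used to refill another, so the slacks behave like the digits of a counter. This is the source of the powers of the logarithm, in both the upper and the lower bound.

Several ingredients are classical. We use exponential drift estimates as in [10], near-critical values in the spirit of [20], Bates' version of Sard's theorem [2], and sign-conformal decompositions [17]. The paths in Appendix B are discrete relatives of the arcs of Whitney [19] and of Besicovitch and Schoenberg [3].

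Section 2 presents the algorithm, and Section 3 reduces the count to iterations that are nearly critical at the scale of their step size. Sections 4 and 5 prove the upper bounds in the two columns of the table. Section 6 turns them into evaluation bounds. Section 7 gives the lower bounds, two of which are proved in the appendices, and Section 8 concludes.

Norms are Euclidean unless indicated otherwise, $P_K$ is the projection onto a closed convex cone $K$, and $K^\circ$ is the polar cone. For a face $\Phi$, we write $P_\Phi$ for the projection onto the linear subspace parallel to $\Phi$. The empty face has dimension $-1$. Throughout, $\epsilon\in(0,1/2]$. The constants $C,C_i,c_i$, and those implicit in asymptotic notation, may depend on the constraints, the algorithmic parameters, and the data in the assumptions. They do not otherwise depend on $f$, nor on $x_0$ or $\epsilon$. The value of $C$ may change from line to line.

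## 2 Direct search and the faces of the feasible region

We consider the problem
$$
\min f(x)\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n:\ a_i^\top x\le b_i,\ i=1,\dots,m\},
$$
where $\|a_i\|=1$. Linear equalities are handled by working in their null space, as in [7, Section 2].

**Assumption 2.1** *The set $\mathcal F$ is nonempty and bounded, and $f$ is continuously differentiable near $\mathcal F$. On $\mathcal F$, the gradient is Lipschitz with constant $\nu>0$ and has norm at most $B_g$.*

Criticality is measured by
$$
\chi(x)=\max\{-\nabla f(x)^\top d:\ x+d\in\mathcal F,\ \|d\|\le1\}.
$$
For $x\in\mathcal F$ and $t\ge0$, the working set is $I(x,t)=\{i: b_i-a_i^\top x\le t\}$. It determines two cones and a face:
$$
N(x,t)=\mathrm{Cone}\{a_i: i\in I(x,t)\},\qquad T(x,t)=N(x,t)^\circ,
$$
$$
\Phi(x,t)=\{y\in\mathcal F:\ a_i^\top y=b_i\ \text{ for all } i\in I(x,t)\}.
$$
We also set
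$$
\pi(x,t)=\|P_{T(x,t)}[-\nabla f(x)]\|=\mathrm{dist}(-\nabla f(x),N(x,t)),
$$
where the equality follows from the Moreau decomposition.

**Lemma 2.1** *Under Assumption 2.1, there are $H\ge1$ and $t_0>0$, depending only on the constraints, such that for all $x\in\mathcal F$ and $t\ge0$:*

1. *$v^\top(y-x)\le Ht\|v\|$ for all $v\in N(x,t)$ and $y\in\mathcal F$;*
2. *$\chi(x)\le\pi(x,t)+HB_gt$;*
3. *if $t\le t_0$, then $\Phi(x,t)$ contains a point within distance $Ht$ of $x$.*

**Proof.** By Carathéodory's theorem, $v$ is a nonnegative combination of linearly independent $a_i$ with $i\in I(x,t)$. There are finitely many such families, so the coefficients sum to at most $H\|v\|$ for a suitable $H$. Since $a_i^\top(y-x)\le t$, part 1 follows. Applying it to $v=P_{N(x,t)}[-\nabla f(x)]$ gives part 2. By compactness, a working set whose face is empty cannot occur for arbitrarily small $t$. For the other working sets, part 3 is Hoffman's error bound [11]. □

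The method is that of [7], with a quadratic forcing function, step expansions, and no cap on the step size.

> **Algorithm 2.1.** Choose $x_0\in\mathcal F$, $\alpha_0>0$, $c>0$, and $0<\theta<1<\gamma$. For $k=0,1,\dots$:
>
> **Poll.** Choose a finite set $D_k\subset T(x_k,\alpha_k)$ of unit vectors. The iteration is successful if some $d\in D_k$ satisfies $f(x_k+\alpha_kd)<f(x_k)-c\alpha_k^2$.
>
> **Update.** After a success, set $x_{k+1}=x_k+\alpha_kd$ for one such $d$, and $\alpha_{k+1}=\gamma\alpha_k$. After a failure, set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

All poll points are feasible, so $\alpha_k\le\bar\alpha=\max\{\alpha_0,\gamma\,\mathrm{diam}\,\mathcal F\}$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and use $N_k,\Phi_k,\pi_k$ for the objects above at $(x_k,\alpha_k)$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on everything that precedes iteration $k$. The next assumption is the $(p,\kappa)$-feasible descent property of [7], with $p=1$ allowed.

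**Assumption 2.2** *Let $p_0=\ln\theta/\ln(\theta/\gamma)$. There are $\kappa\in(0,1]$ and $p\in(p_0,1]$ such that, whenever $\pi_k>0$,*
$$
\mathbb P_k\big(-g_k^\top d\ge\kappa\pi_k\ \text{ for some }d\in D_k\big)\ge p .
$$

Put $L=(\nu+2c)/\kappa$. If $\pi_k\ge L\alpha_k$, such a direction satisfies
$$
f_k-f(x_k+\alpha_kd)\ \ge\ \kappa\alpha_k\pi_k-\tfrac\nu2\alpha_k^2\ \ge\ \tfrac\kappa2\alpha_k\pi_k+c\alpha_k^2. \tag{2.1}
$$
The iteration then succeeds with conditional probability at least $p$.

Let $K_\epsilon$ be the first index with $\chi(x_k)\le\epsilon$. The quantities to be bounded are
$$
K_\epsilon^{(j)}=\#\{k<K_\epsilon:\ \dim\Phi_k\le j\}.
$$

## 3 Reduction to anchor iterations

An iterate need not be nearly critical at the scale of its step size, especially after unlucky failures. We show here that such iterations can be charged to earlier ones that are. Define
$$
\tau(x)=\min\{t\ge0:\ \pi(x,t)\le\nu t\}.
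$$
Since $\pi(x,\cdot)$ is nonincreasing and right-continuous, the inequality $\pi(x,t)\le\nu t$ holds exactly for $t\ge\tau(x)$.

**Lemma 3.1** *Under Assumption 2.1, the function $\tau$ is $1$-Lipschitz, $\tau\le B_g/\nu$, and $\chi\le(\nu+HB_g)\tau$.*

**Proof.** If $t'=t+\|x-x'\|$, then $N(x',t')\supset N(x,t)$. Hence $\pi(x',t')\le\pi(x,t)+\nu\|x-x'\|$, which gives the first claim. The other two follow from $\pi\le B_g$ and Lemma 2.1. □

Because $p>p_0$, the function $\lambda\mapsto p\gamma^{-\lambda}+(1-p)\theta^{-\lambda}$ has a negative derivative at zero. Fix $\lambda\in(0,1]$ at which its value $\zeta$ is less than one. Then fix
$$
M\ge\max\{1,\ L/\nu,\ B_g/(\nu\alpha_0)\}
$$
so large that $\omega=1+1/M$ satisfies $\zeta\omega^{n+3}<1$.

Call iteration $k$ an *anchor* if $\tau(x_k)\le M\alpha_k$. Iteration $0$ is an anchor. An iteration that is not an anchor has $\pi_k\ge\pi(x_k,M\alpha_k)>L\alpha_k$, so it succeeds with conditional probability at least $p$. By Lemma 3.1,
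$$
\alpha_k\ge c_0\epsilon\quad\text{at every anchor }k<K_\epsilon,\qquad c_0=\frac1{M(\nu+HB_g)}. \tag{3.1}
$$

The *scales* are the numbers $\bar\alpha\theta^i$, $i\ge0$. Iteration $k$ has scale $\alpha$ if $\theta\alpha<\alpha_k\le\alpha$.

**Lemma 3.2** *Under Assumption 2.1, if iterations $k<l$ have the same scale $\alpha$, then $f_k-f_l\ge c_1\alpha^2$, where $c_1=c\theta^2/\gamma^2$. In particular, at most $C\alpha^{-2}$ iterations have scale $\alpha$.*

**Proof.** Some iteration in $[k,l)$ is successful, since otherwise $\alpha_l\le\theta\alpha$. The last successful one has step size at least $\alpha_l/\gamma$. For the second claim, note that $f$ varies by at most $B_g\,\mathrm{diam}\,\mathcal F$. □

For $\Lambda\ge M$, let $\mathcal N_j(\Lambda)$ be the number of anchors $k<K_\epsilon$ with $\dim\Phi(x_k,\Lambda\alpha_k)\le j$.

**Lemma 3.3** *Under Assumptions 2.1 and 2.2,*
$$
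\mathbb E\,K_\epsilon^{(j)}\le\frac1{\theta\zeta}\sum_{s=0}^\infty(\omega\zeta)^s\,\mathbb E\,\mathcal N_j(2M\omega^s). \tag{3.2}
$$
*Consequently, if $\mathbb E\,\mathcal N_j(\Lambda)\le\Lambda^{n+2}\Gamma$ for all $\Lambda\ge M$, then $\mathbb E\,K_\epsilon^{(j)}\le C\Gamma$.*

**Proof.** Let $U_l=\tau(x_l)/\alpha_l$. If $l$ is not an anchor, then $\tau(x_{l+1})\le\tau(x_l)+\alpha_l\le\omega\tau(x_l)$, and therefore
$$
\mathbb E_l[U_{l+1}^\lambda]\le\omega\zeta\,U_l^\lambda .
$$
If $k$ is an anchor, then $\tau(x_{k+1})\le\omega M\alpha_k$ and $U_{k+1}\le\omega M/\theta$. Let $G_{k,s}$ be the event that none of $k+1,\dots,k+s$ is an anchor. For $s\ge1$ it implies $U_{k+s}>M$. Iterating the drift inequality and applying Markov's inequality, we obtain at every anchor $k$
$$
\mathbb P_k(G_{k,s})\le(\omega\zeta)^s/(\theta\zeta).
$$
This bound is trivial for $s=0$.

On $G_{k,s}$ we have $\tau(x_{k+i})\le\omega^iM\alpha_k$ and $\alpha_{k+i}\le\omega^i\alpha_k$ for $0\le i\le s$. Thus
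$$
\alpha_{k+s}+\|x_{k+s}-x_k\|\le\alpha_k\sum_{i=0}^s\omega^i\le2M\omega^s\alpha_k ,
$$
which gives $\Phi(x_k,2M\omega^s\alpha_k)\subset\Phi_{k+s}$.

Write each iteration counted by $K_\epsilon^{(j)}$ as $k+s$, where $k$ is the latest anchor not after it. Then $G_{k,s}$ occurs and $k$ is counted by $\mathcal N_j(2M\omega^s)$. The latter event is determined before iteration $k$, so summing over $k$ and $s$ gives (3.2). The last claim follows from $\zeta\omega^{n+3}<1$. □

By (3.1) and Lemma 3.2, we always have $\mathcal N_j(\Lambda)\le C\epsilon^{-2}$. Taking $j=n$ gives $\mathbb E\,K_\epsilon\le C\epsilon^{-2}$, in agreement with [7].

## 4 Complexity per face under feasible descent

An anchor close to a face yields a nearly critical value of the restriction of $f$ to that face. On faces of low dimension such values are scarce. In dimension two we rely on the following theorem of Bates [2]: a function with locally Lipschitz gradient on an open subset of $\mathbb R^2$ has a set of critical values of measure zero.

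Let $V(f,t)$ be the set of real numbers within distance $t$ of some $f(z)$, where $z$ lies in a face $\Phi$ with $\dim\Phi\le2$ and $\|P_\Phi\nabla f(z)\|\le t$.

**Lemma 4.1** *Let $w(t)$ be the supremum of the Lebesgue measure of $V(f,t)$ over all $f$ satisfying Assumption 2.1 with given $\mathcal F,\nu,B_g$. Then $w(t)\to0$ as $t\to0$.*

**Proof.** Take any such functions $f^i$ and any $t_i\to0$. After adding constants and passing to a subsequence, $f^i\to f^*$ and $\nabla f^i\to g^*$ uniformly on $\mathcal F$. On the relative interior of a face $\Phi$, the function $f^*$ has the Lipschitz gradient $P_\Phi g^*$. The set
$$
Z=\bigcup_{\dim\Phi\le2}\{z\in\Phi:\ P_\Phi g^*(z)=0\}
$$
is compact. Each of its points is critical for $f^*$ on the face that contains it in its relative interior. By Sard's theorem on edges and Bates' theorem on two-dimensional faces, $f^*(Z)$ is a compact null set. By compactness, every neighborhood of $f^*(Z)$ contains $V(f^i,t_i)$ for large $i$. The measures of these sets therefore tend to zero along the subsequence, which proves the lemma. □

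**Theorem 4.1** *Under Assumptions 2.1 and 2.2,*
$$
\mathbb E\,K_\epsilon^{(0)}\le C\epsilon^{-1},\qquad \mathbb E\,K_\epsilon^{(1)}\le C\epsilon^{-3/2},\qquad \mathbb E\,K_\epsilon^{(2)}=o(\epsilon^{-2}),
$$
*the last estimate being uniform in $f$ and $x_0$.*

**Proof.** Fix $j\le2$, $\Lambda\ge M$, and a scale $\alpha$, and put $t=\Lambda\alpha$. We count the anchors of scale $\alpha$ that contribute to $\mathcal N_j(\Lambda)$. If $t>t_0$, there are at most $C\alpha^{-2}\le C\Lambda^2$.

Suppose that $t\le t_0$, and let $k$ be one of these anchors. The face $\Phi=\Phi(x_k,t)$ has dimension at most $j$ and contains a point $z_k$ with $\|z_k-x_k\|\le Ht$. Since $P_\Phi$ vanishes on $N(x_k,t)$ and $t\ge\tau(x_k)$, we have $\|P_\Phi g_k\|\le\nu t$. Hence
$$
\|P_\Phi\nabla f(z_k)\|\le Ct,\qquad |f_k-f(z_k)|\le Ct. \tag{4.1}
$$

The anchors for which $\Phi$ is a given vertex have their values in an interval of length $Ct$. By Lemma 3.2, there are at most $C\Lambda/\alpha$ of them.

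If $\Phi$ is an edge, cut it into at most $C\alpha^{-1/2}$ segments of length at most $\sqrt\alpha$. For $z_k$ and $z_l$ in the same segment, (4.1) gives
$$
|f_k-f_l|\le Ct+Ct\sqrt\alpha+\nu\alpha/2\le Ct .
$$
Each segment thus accounts for at most $C\Lambda/\alpha$ anchors. Summing over the faces and over the scales $\alpha\ge c_0\epsilon$, we find $\mathcal N_j(\Lambda)\le C\Lambda^2\epsilon^{-1-j/2}$ for $j=0,1$. Lemma 3.3 gives the first two bounds.

For $j=2$, the intervals $(f_k,f_k+c_1\alpha^2)$ are disjoint and, by (4.1), lie in $V(f,Ct)$. Their number is at most $w(C\Lambda\alpha)/(c_1\alpha^2)$. For each fixed $\Lambda$, summation over the scales shows that $\epsilon^2\mathcal N_2(\Lambda)\to0$, uniformly over all runs. Since $\epsilon^2\mathcal N_2(\Lambda)\le C$ for every $\Lambda$, dominated convergence in (3.2) completes the proof. □

## 5 Complexity per face under standard polling

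Assumption 2.2 ensures that a good direction is available, but the method may accept a much poorer one. Each of the following common rules limits that freedom.

**Assumption 5.1** *One of the following holds throughout the run.*

- **(a)** *Polling is complete: a successful iteration accepts a best poll point.*
- **(b)** *We have $|D_k|\le r$. Given the past and $D_k$, the directions are polled in a uniformly random order, and the first one giving sufficient decrease is accepted.*
- **(c)** *We have $p=1$, and all $D_k$ lie in a fixed finite set $\mathcal D$. The order is arbitrary.*

In cases (a) and (b), it follows from (2.1) that
$$
\pi_k\ge L\alpha_k\quad\Longrightarrow\quad\mathbb P_k\big(f_k-f_{k+1}\ge\tfrac\kappa2\alpha_k\pi_k\big)\ge p_1, \tag{5.1}
$$
with $p_1=p$ and $p_1=p/r$, respectively. In case (c) we set $p_1=1$.

At a degenerate face the multipliers are not unique, and the slacks of the original constraints are not suitable for our argument. The next lemma provides substitutes. Let $\mathcal G$ be a finite set of unit vectors that contains positive generators of $\mathbb R^n$ and of every cone $T(x,t)$. In case (c), let it also contain $\mathcal D$.

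**Lemma 5.1** *There is $\delta>0$ such that every $v\in\mathbb R^n$ is a sum of at most $n$ terms $\mu_iu_i$, with $\|u_i\|=1$ and $0<\mu_i\le\|v\|/\delta$, satisfying:*

1. *if $d\in\mathcal G$ and $u_i^\top d>0$, then $v^\top d\ge\delta\mu_i$;*
2. *if $u_i\notin N(x,t)$, then $\mathrm{dist}(v,N(x,t))\ge\delta\mu_i$.*

**Proof.** Consider the cone of vectors $u$ such that, for every $d\in\mathcal G$, the number $u^\top d$ is zero or has the sign of $v^\top d$. It is polyhedral and contains $v$. Only finitely many such cones occur. Fix finitely many unit generators for each, and let $\delta$ be the least nonzero value of $|u^\top d|$ over these generators and $d\in\mathcal G$.

By Carathéodory's theorem, $v$ is a positive combination of at most $n$ generators of its cone. If $u_i^\top d>0$, then all terms of $v^\top d=\sum_l\mu_lu_l^\top d$ are nonnegative, and property 1 follows. Such a $d$ exists for every $i$, so $\mu_i\le\|v\|/\delta$. If $u_i\notin N(x,t)$, we can choose this $d$ in $T(x,t)$, and then $\mathrm{dist}(v,N(x,t))\ge v^\top d$. □

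Fix a scale $\alpha$ and a Borel set $Q\subset\mathcal F$ of diameter at most $\alpha$. A *visit* is an anchor $k<K_\epsilon$ of scale $\alpha$ with $x_k\in Q$. To bound the number of visits, we may assume that some $z\in Q$ has $\tau(z)\le M\alpha$, since otherwise there are none.

Let $v$ be the projection of $-\nabla f(z)$ onto $N(z,M\alpha)$. Then $\|v\|\le B_g$ and $\|\nabla f(z)+v\|\le\nu M\alpha$. Decompose $v$ by Lemma 5.1 and define the *slacks*
$$
s_i(x)=\max_{y\in\mathcal F}u_i^\top(y-x).
$$
These are deterministic affine functions, nonnegative on $\mathcal F$. By Lemma 2.1,
$$
u_i\in N(x,t)\quad\Longrightarrow\quad s_i(x)\le Ht. \tag{5.2}
$$
Property 2 of Lemma 5.1 shows that every $u_i$ lies in $N(z,M\alpha)$. Hence $s_i\le C_0\alpha$ on $Q$, where $C_0=HM+1$. Set
$$
\delta_1=\frac{\delta}{2\max\{\nu(M+2),L\gamma\}},\qquad E=\{i:\ \delta_1\mu_i\ge\alpha\}.
$$
Let $\bar f=f(z)-\sum_i\mu_is_i(z)$. We expand $f$ at $z$ and discard the terms with $i\notin E$, each of which is at most $C_0\alpha^2/\delta_1$. This gives
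$$
\Big|f(x)-\bar f-\sum_{i\in E}\mu_is_i(x)\Big|\le C_1\alpha^2\qquad\text{for all }x\in Q. \tag{5.3}
$$

In cases (a) and (b), say that $i$ is *released* at iteration $l$ if $u_i\notin N_l$. In case (c), say so if $s_i(x_{l+1})<s_i(x_l)$. In all cases, $s_i$ cannot decrease at an iteration that does not release $i$.

If $p=1$, every failure is almost surely an anchor. By (3.1), all step sizes before $K_\epsilon$ are then at least $\underline\alpha=\theta c_0\epsilon$. If $p<1$, we put $\underline\alpha=0$.

**Lemma 5.2** *Let Assumptions 2.1, 2.2, and 5.1 hold. Let $k$ be a visit and $i\in E$, and suppose that the first release of $i$ from iteration $k$ onward occurs at $l<K_\epsilon$. Then*
$$
f_k-f_{l+1}\ge c_2\,\mu_i\max\{s_i(x_k),\underline\alpha\} \tag{5.4}
$$
*with $\mathbb P_l$-probability at least $p_1$ in cases (a) and (b), and almost surely in case (c).*

**Proof.** Call an iteration $h\ge k$ *near* if the steps leading from $x_k$ to $x_h$ have total length less than $\delta_1\mu_i$. A near iteration has $\|x_h-z\|\le2\delta_1\mu_i$ and $\alpha_h\le\gamma\delta_1\mu_i$. By the choice of $\delta_1$,
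$$
\|g_h+v\|\le\delta\mu_i/2,\qquad L\alpha_h\le\delta\mu_i/2. \tag{5.5}
$$
If moreover $u_i\notin N_h$, Lemma 5.1 gives
$$
\pi_h\ge\delta\mu_i/2\ge L\alpha_h. \tag{5.6}
$$

Every near failure $h\in[k,l)$ has $u_i\in N_h$. In cases (a) and (b) this follows from the definition of $l$. In case (c) it holds almost surely by (5.6) and (2.1). By (5.2), such a failure has $\alpha_h\ge s_i(x_h)/H\ge s_i(x_k)/H$. Also $\alpha_k>\theta\alpha\ge\theta s_i(x_k)/C_0$. Thus all near iterations in $[k,l]$ have step size at least
$$
\xi=\max\{\theta s_i(x_k)/C_0,\ \underline\alpha\}.
$$

If $l$ is not near, the steps taken at near iterations have total length at least $\delta_1\mu_i$. Sufficient decrease then gives $f_k-f_l\ge c\,\xi\delta_1\mu_i$.

Suppose that $l$ is near. In cases (a) and (b), (5.6) and (5.1) give $f_l-f_{l+1}\ge\kappa\xi\delta\mu_i/4$ with probability at least $p_1$. In case (c), the accepted direction $d\in\mathcal G$ has $u_i^\top d>0$. Lemma 5.1 and (5.5) give $-g_l^\top d\ge\delta\mu_i/2\ge\nu\alpha_l$, so $f_l-f_{l+1}\ge\xi\delta\mu_i/4$. □

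The lemma limits how often the largest stored decrease can be drawn on. Between two such events we can set that slack aside and repeat the argument with the others.

**Proposition 5.1** *Under Assumptions 2.1, 2.2, and 5.1, the expected number of visits is at most $C\ell^n$, where $\ell=\ln(2+1/\alpha)$. If $p=1$, the same bound holds with $\ell=\ln(2+\alpha/\epsilon)$.*

**Proof.** For $A\subset E$ and a visit $k$, let $e_A(k)$ be the first iteration from $k$ onward that releases an element of $A$ or equals $K_\epsilon$. Let $V_A(k)$ be the number of visits in $[k,e_A(k)]$. We prove by induction on $|E\setminus A|$ that, whenever $k$ is a visit,
$$
\mathbb E_kV_A(k)\le C\ell^{|E\setminus A|}. \tag{5.7}
$$
The proposition is the case $A=\emptyset$, applied at the first visit.

Put $F=f-\bar f-\sum_{i\in A}\mu_is_i$. Between any two iterates with indices in $[k,e_A(k)]$, the function $F$ decreases at least as much as $f$. By (5.3), we have $F\ge-C_1\alpha^2$ at every visit. Lemma 3.2 therefore allows at most $1+3C_1/c_1$ visits in this interval with $F\le2C_1\alpha^2$. Call the other visits in the interval *high*. If $A=E$, there are none, and (5.7) follows.

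For $A\ne E$, we cover the high visits by disjoint rounds. A round starts at the first high visit $k'$ not yet covered. We give it a label $i\in E\setminus A$ that maximizes $\mu_is_i(x_{k'})$. By (5.3),
$$
2C_1\alpha^2<F(x_{k'})\le2n\mu_is_i(x_{k'})\le2nC_0\mu_i\alpha. \tag{5.8}
$$
The round ends at $l=e_{A\cup\{i\}}(k')\le e_A(k)$. Whether a round starts at $k'$, and with which label, is determined before iteration $k'$. By induction, each round contains at most $C\ell^{|E\setminus A|-1}$ visits in conditional expectation.

It remains to show that the expected number of rounds is at most $C\ell$. At most one round has $l=e_A(k)$. Every other round ends with the release of its label at some $l<K_\epsilon$, and has $l+1\le e_A(k)$. Call such a round *productive* if (5.4) holds with $k'$ in place of $k$. By (5.8), a productive round satisfies
$$
F(x_{k'})-F(x_{l+1})\ge c_3\max\{F(x_{k'}),\ \mu_i\underline\alpha\}
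$$
for some $c_3\in(0,1)$.

Thus the starting values of $F$ in productive rounds with label $i$ decrease geometrically. They lie in the range (5.8), and $\mu_i\le B_g/\delta$, so there are at most $C\ln(2+1/\alpha)$ such rounds. If $\underline\alpha>0$, at most $C\ln(2+\alpha/\underline\alpha)$ of them start with $F\ge\mu_i\underline\alpha$, and at most $1+1/c_3$ start below that value.

For either choice of $\ell$, there are therefore at most $C\ell$ productive rounds. By Lemma 5.2, their expected number is at least $p_1$ times the expected number of rounds with $l<e_A(k)$. This proves (5.7). □

**Theorem 5.1** *Under Assumptions 2.1, 2.2, and 5.1,*
$$
\mathbb E\,K_\epsilon^{(0)}\le C\log^{n+1}(1/\epsilon),\qquad \mathbb E\,K_\epsilon^{(1)}\le C\epsilon^{-1}\log^n(1/\epsilon).
$$
*If $p=1$, then $\mathbb E\,K_\epsilon^{(1)}\le C\epsilon^{-1}$.*

**Proof.** Let $j\le1$, and consider the anchors of scale $\alpha$ counted by $\mathcal N_j(\Lambda)$. If $\Lambda\alpha\le t_0$, their iterates lie within distance $H\Lambda\alpha$ of a face of dimension at most $j$. This region is covered by $C\Lambda^n\alpha^{-j}$ fixed sets of diameter at most $\alpha$. If $\Lambda\alpha>t_0$, the same number of sets covers all of $\mathcal F$. Proposition 5.1 gives
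$$
\mathbb E\,\mathcal N_j(\Lambda)\le C\Lambda^n\sum_{\alpha\ge c_0\epsilon}\alpha^{-j}\ell^n,
$$
where the sum runs over scales. For $\ell=\ln(2+1/\alpha)$, the sum is $\mathcal O(\log^{n+1}(1/\epsilon))$ if $j=0$ and $\mathcal O(\epsilon^{-1}\log^n(1/\epsilon))$ if $j=1$. For $\ell=\ln(2+\alpha/\epsilon)$ and $j=1$, it is $\mathcal O(\epsilon^{-1})$. Lemma 3.3 completes the proof. □

## 6 Complexity in terms of function evaluations

We can now remove the faces of low dimension from the leading term of the evaluation bound. Fix $j\in\{0,1,2\}$. Suppose that, at iterations with $\dim\Phi_k>j$, we have $|D_k|\le r_*$, Assumption 2.2 holds with $\kappa_*$ in place of $\kappa$, and part 1 of Lemma 2.1 holds with $H_*$ in place of $H$. The number $1/H_*$ plays the role of $\eta_{\min}$ in [7], restricted to these cones. Put
$$
\mathcal C_*=\frac{\nu+2c}{\kappa_*}+H_*B_g,\qquad S_0=\frac{\alpha_0^2+\gamma^2(f_0-\min_{\mathcal F}f)/c}{1-\theta^2}.
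$$

**Theorem 6.1** *Let Assumptions 2.1 and 2.2 hold, with $|D_k|\le r$ for all $k$. The number $K_\epsilon^f$ of evaluations made before iteration $K_\epsilon$ satisfies*
$$
\mathbb E\,K_\epsilon^f\le\frac{r_*S_0\,\mathcal C_*^2}{p-p_0}\,\epsilon^{-2}+C\big(1+\mathbb E\,K_\epsilon^{(j)}\big).
$$
*The last term is $o(\epsilon^{-2})$, uniformly in $f$ and $x_0$.*

**Proof.** Summing the inequality $\alpha_{k+1}^2\le\theta^2\alpha_k^2+\gamma^2(f_k-f_{k+1})/c$ gives $\sum_k\alpha_k^2\le S_0$. Call an iteration $k<K_\epsilon$ *exceptional* if $\dim\Phi_k\le j$ or $\alpha_k>\epsilon/\mathcal C_*$. There are at most $K_\epsilon^{(j)}+S_0\mathcal C_*^2\epsilon^{-2}$ exceptional iterations. Every other $k<K_\epsilon$ has
$$
\pi_k>\epsilon-H_*B_g\alpha_k\ge(\nu+2c)\alpha_k/\kappa_*,
$$
and thus succeeds with conditional probability at least $p$.

Let $Y_k$ be the indicator of success. Since $\ln(\alpha_{k+1}/\alpha_k)=(Y_k-p_0)\ln(\gamma/\theta)$ and $\alpha_k\le\bar\alpha$, we have $\sum_{k<K_\epsilon}(Y_k-p_0)\le C$. As $\mathbb E\,K_\epsilon<\infty$, we may take expectations and obtain
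$$
(p-p_0)\,\mathbb E\,K_\epsilon\le C+\mathbb E\,K_\epsilon^{(j)}+S_0\mathcal C_*^2\epsilon^{-2}.
$$
Now use $K_\epsilon^f\le1+r_*K_\epsilon+rK_\epsilon^{(j)}$ and Theorem 4.1. □

### A single degenerate vertex

Consider the pyramid $\{(y,t)\in\mathbb R^{n-1}\times\mathbb R:\|y\|_\infty\le t\le1\}$, which has $2n-1$ constraints. The tangent cone at its apex has $2^{n-1}$ extreme rays. For methods that poll all generators, or a fixed random fraction of them, the coefficient of $\epsilon^{-2}$ in [7] is therefore exponential in $n$.

A working set whose face has positive dimension contains at most one of the constraints $\pm y_i\le t$ for each $i$. Replacing the corresponding $y_i$ by $t\mp y_i$ turns its tangent cone into a product of lines and half-lines. This map and its inverse have norm at most $1+\sqrt n$. Hence we can take $r_*\le2n$, with $\kappa_*^{-1}$ and $H_*$ polynomial in $n$.

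For fixed $\nu$, $B_g$, and $S_0$, Theorem 6.1 with $j=0$ now gives a polynomial coefficient of $\epsilon^{-2}$. The exponential cost moves to a term of order $\epsilon^{-1}$, or of order $\log^{n+1}(1/\epsilon)$ under standard polling.

### At most five variables

Let $\mathcal F$ be full-dimensional, with no redundant constraints. A face of codimension two lies in exactly two facets. For $n\le5$, every working set with a face of dimension at least three is thus linearly independent. By Theorem 6.1 with $j=2$, degenerate cones never enter the leading term in these dimensions.

## 7 Lower bounds

In this section $\theta=1/2$ and $\gamma=2$, as in the experiments of [7]. We take $c=1$, since other values are obtained by scaling $f$. The objective and the starting point may depend on $\epsilon$, but $\nu$, $B_g$, $\kappa$, and $\alpha_0$ do not. All runs are deterministic and satisfy Assumptions 2.1 and 2.2 with $p=1$. We count failures, at which the whole polling set is evaluated.

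**Theorem 7.1** *Let $\mathcal F=[0,1]^2$, $\alpha_0=1$, and $j\in\{0,1\}$. For every small $\epsilon$, there is a run with $\kappa=1/\sqrt2$ that has $\Omega(\epsilon^{-1-j/2})$ failures $k<K_\epsilon$ with $\dim\Phi_k=j$.*

**Proof.** Each $D_k$ consists of the vectors $\pm e_i$ that lie in the tangent cone. Where indicated, it also contains one extra direction, which is polled first.

*The vertex.* Let $f(x)=x_1+x_2$, and let $\alpha\in[\epsilon,2\epsilon)$ be a power of two. Put
$$
w=\sqrt{1/2-\alpha^2},\qquad d_\pm=(-\alpha\pm w,\ -\alpha\mp w),
$$
and start at $\frac\alpha2(3.2-w,\ 3.2+w)$. As long as $f(x)\in[2.8\alpha,3.2\alpha]$ and $|x_1-x_2|=w\alpha$, both coordinates lie in $(\alpha,2\alpha)$ and $\chi(x)=f(x)>\epsilon$.

At step sizes of at least $2\alpha$, both lower bounds are in the working set and the iteration fails. At step size $\alpha$ the working set is empty, and we use $d_+$ and $d_-$ alternately. Each such step reverses $x_1-x_2$ and lowers $f$ by $2\alpha^2$. It is accepted and is followed by a failure at the vertex. This happens $\Omega(1/\alpha)$ times.

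*The edge.* Write $x=(t,s)$, and let $\alpha\in[\epsilon,4\epsilon)$ be a power of four. Put
$$
w=\sqrt{1-25\alpha^2},\quad d_\pm=(\pm w,-5\alpha),\quad q=\lfloor1/(40\alpha)\rfloor,\quad\xi=5(2q+1)\alpha^2\le\alpha/2,
$$
$$
u_*=\sqrt\alpha-(2-w)\alpha,\qquad P=u_*+\sqrt{\alpha-\xi^2}=2\sqrt\alpha+\mathcal O(\alpha).
$$
Let $t_i=1/4+iP$ for $i\in\mathbb Z$, and let $f(t,s)=h(t)+s$, where
$$
h'(t_i+u)=\begin{cases}6u,&-P/4\le u\le0,\\-2u,&0\le u\le3P/4.\end{cases}
$$
Then $h$ is nonincreasing and $h'$ is $6$-Lipschitz. Moreover, $h(t_i)-h(t_{i+1})=3P^2/4$, and $h(t_i)-h(t_i+u)\le u^2$ for all $u\ge0$.

Start at $(1/4,2\alpha)$. We will keep $s\in[3\alpha/2,2\alpha]$, so that $\chi\ge s>\epsilon$. The bound $s\ge0$ is then in the working set at step sizes of at least $2\alpha$, but not at step size $\alpha$. At $t=t_i$, all step sizes of at least $2\alpha$ fail. From $(t_i,2\alpha)$ with step size $\alpha$, the run proceeds as follows.

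1. Use $d_-$ and then $d_+$, and do this $q$ times. Each step gains at least $2\alpha^2$ and is followed by a failure at the edge. Indeed, at $t_i-w\alpha$ the step $2\alpha e_1$ gains only $(3w^2+(2-w)^2)\alpha^2\le4\alpha^2$.
2. Use $d_+$ once more, and then $e_1$ with step sizes $2\alpha,4\alpha,\dots,\sqrt\alpha/2$. These steps succeed because $(u+\beta)^2-u^2>\beta^2$ for $u,\beta>0$. They lead to $(t_i+u_*,2\alpha-\xi)$ with step size $\sqrt\alpha$.
3. Take the step $(\sqrt{\alpha-\xi^2},\xi)$, which lies in the tangent cone. It gains $3P^2/4-u_*^2-\xi\ge3\alpha/2-\mathcal O(\alpha^{3/2})>\alpha$ and leads to $(t_{i+1},2\alpha)$.

Failures then bring the step size back to $\alpha$. The pattern is repeated $\Omega(\alpha^{-1/2})$ times before $t$ reaches $3/4$, each time with at least $2q$ failures at the edge. □

The next result shows that the power of the logarithm at vertices in Theorem 5.1 must grow linearly with the dimension. It uses coordinate search, in which $D_k$ consists of the vectors $\pm e_i$ in the tangent cone. This method satisfies Assumption 5.1(c). The proof is in Appendix A.

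**Theorem 7.2** *Let $\mathcal F=[0,1]^n$ and $\alpha_0=1$. For every small $\epsilon$, there are an objective, a starting point, and a choice of polling orders for which coordinate search has $\Omega(\log^{\lceil n/5\rceil}(1/\epsilon))$ failures $k<K_\epsilon$ with $\Phi_k=\{0\}$.*

The remaining lower bounds hold on every polytope and for every polling order. They are proved in Appendix B.

**Theorem 7.3** *Let $\Phi$ be a face of dimension $j\ge1$ of a polytope $\mathcal F$. There are $x_0$, $\alpha_0$, and fixed generators of the tangent cones with the following property. For every small $\epsilon$, there is an objective on which polling these generators, in any order, produces*
$$
\Omega(\epsilon^{-1})\ \text{ if } j=1,\qquad\Omega\big(\epsilon^{-2}/\log^2(1/\epsilon)\big)\ \text{ if } j=2,\qquad\Omega(\epsilon^{-2})\ \text{ if } j\ge3
$$
*failures $k<K_\epsilon$ with $\Phi_k=\Phi$.*

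## 8 Conclusions

On a polytope, the number of times that direct search with step expansions can use a tangent cone is governed by the dimension of the corresponding face. Faces of dimension at most two contribute only lower-order terms, however degenerate they are, and this threshold cannot be raised. At vertices and edges the answer also depends on how the accepted direction is chosen, which feasible descent does not control.

The constants in the lower-order terms may be exponential in $n$, so the gain over [7] is asymptotic in $\epsilon$. For two-dimensional faces we have determined only the power of $\epsilon$. At vertices, the exact power of the logarithm remains between $\lceil n/5\rceil$ and $n+1$. That lower bound uses a chosen polling order, and a random order might do better. We also do not know whether the logarithmic factor at edges is needed when $p<1$.

## A Proof of Theorem 7.2

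We first consider coordinate search on the nonnegative orthant. There, $e_i$ is always polled, and $-e_i$ is polled only if coordinate $i$ exceeds the step size. Since we choose the order, it suffices to check that the intended direction succeeds at each success and that no direction succeeds at each failure. A *state* is a pair consisting of an iterate and a step size. A *vertex failure* is a failure at which no coordinate exceeds the step size. We write $\mathbf 1$ for the vector of ones.

Let $\ell$ and $\bar\beta\le\ell/2$ be powers of two. A *cascade* of size $\ell$ and top step $\bar\beta$ is a function $\varphi:\mathbb R_+^d\to(-\infty,0]$ with the following properties, where $C$ depends only on $d$.

- **(C1)** We have $|\varphi|\le C\ell^2$ and $\|\nabla\varphi\|\le C\ell$, and $\nabla\varphi$ is $C$-Lipschitz.
- **(C2)** We have $\varphi(\beta\mathbf 1+\beta'e_i)\ge\varphi(\beta\mathbf 1)$ for all $\beta,\beta'\ge0$ and all $i$.
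- **(C3)** For each power of two $\beta\le\bar\beta$, there is a finite run from the state $(2\beta\mathbf 1,\beta)$ to the state $(\beta\mathbf 1,\beta)$, called *stage $\beta$*. Its iterates lie in $[0,\ell]^d$ and its step sizes in $[\beta,\ell]$.

By (C2), stage $\beta$ is followed by a vertex failure, after which stage $\beta/2$ can begin.

Fix a smooth nondecreasing function $\sigma\le2$ that is the identity on $(-\infty,1]$ and is constant on $[3,\infty)$. Fix also a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. For $d=1$, the function $\frac12\ell^2\sigma(y/\ell)^2-2\ell^2$ is a cascade with top step $\ell/2$. Each of its stages consists of one success and one failure.

### Adding five variables

Let $\varphi$ be a cascade, and let $\ell^+\ge2\ell$ and $\bar\beta^+\le\bar\beta/4$ be powers of two. Define $h\le0$ by $h(2\ell)=0$ and $h'(u)=\max\{0,\min\{u,2\ell-u\}\}$. Put
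$$
G(y,u,t)=\psi(t/\ell^+)\big[\psi(u/(2\ell))\,\varphi(y)+h(u)\big].
$$
This function is nonpositive, and it is nondecreasing in $u$ and in $t$. Let $A=(d+3)\ell^+$, and write $\langle z\rangle=A\sigma(z/A)$. The new function is
$$
\begin{aligned}
\varphi^+(y,u,t,s_1,s_2,s_3)={}&G(y,u,t)+7A\big(\langle s_1\rangle+\langle s_2\rangle+\langle s_3\rangle\big)-54A^2\\
&-\tfrac32\big(\langle s_2\rangle-\langle s_1\rangle\big)\langle\mathbf 1^\top y+u+t\rangle+\tfrac32\big(\langle s_3\rangle-\langle s_2\rangle\big)\langle t\rangle .
\end{aligned}
$$
We call the last two terms the *coupling*.

The function $\varphi^+$ is nonpositive and satisfies (C1) with size $\ell^+$. It is affine in each $\langle s_i\rangle$, with coefficient at least $A$. The coupling vanishes when the $s_i$ are equal, so (C2) holds as well. At all points polled during the stages below, the brackets act as the identity.

To verify (C3), fix a power of two $\beta\le\bar\beta^+$. A *move* is a success followed by a failure, so it leaves the step size unchanged. We will use the following observation. Suppose that $t=s_1=s_2=s_3=\beta$ and $u=\beta'$, with $\beta\le\beta'\le\bar\beta$. Then stage $\beta'$ of $\varphi$ can be run on $y$. Indeed, the five new variables can only be increased, and this does not lower $\varphi^+$. Vertex failures of that stage remain vertex failures.

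*A short stage.* By five moves, lower $s_1,s_2,t,s_3,u$ from $2\beta$ to $\beta$, in this order. Then run stage $\beta$ of $\varphi$.

Lowering an $s_i$ gains at least $A\beta$. Lowering $t$ gains $3\beta^2/2$ through the coupling, and lowering $u$ gains the same amount through $h$. At each of the five failures only increases are polled. They do not lower $G$, and they lower the rest of $\varphi^+$ by at most $3\beta^2$. Hence $\varphi^+$ is a cascade of size $\ell^+$ and top step $\bar\beta^+$.

*A long stage.* For a suitable constant $C'$ depending only on $d$, the condition
$$
\beta\ge C'\ell^2/\ell^+ \tag{A.1}
$$
implies $|\partial G/\partial t|\le\beta/4$. In that case stage $\beta$ may instead begin with the following moves, all of step size $\beta$.

1. Lower $s_1$ to $\beta$, and raise $t$ to $\ell^+$.
2. Raise $y$ to $2\bar\beta\mathbf 1$, and raise $u$ to $2\ell-\beta$.
3. Lower $s_2$, then $t$, then $s_3$, each to $\beta$.

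As before, lowering an $s_i$ succeeds. Every other step gains $3\beta^2/2$ through the coupling and loses at most $\beta^2/4$ through $G$, which vanishes during item 2. So these steps succeed too.

Now consider the polls with step size $2\beta$. The $s_i$ can only be increased, which raises $\varphi^+$. A step in $t$ gains at most $3\beta^2+\beta^2/2$. In items 1 and 2, no polled step in $y$ or $u$ lowers $G$, so such a step gains at most $3\beta^2$. In item 3 the coupling does not involve $y$ or $u$, and $\psi(u/(2\ell))$ vanishes at all poll points because $\beta\le\ell/8$. Steps in $y$ then gain nothing, and steps in $u$ gain at most $(9\beta^2-\beta^2)/2=4\beta^2$. All these polls therefore fail.

Next, lower $u$ by consecutive successes with step sizes $\beta'=\beta,2\beta,\dots,\ell/2$. Each goes from $2\ell-\beta'$ to $2\ell-2\beta'$ and gains at least $3\beta'^2/2$. Afterwards, both $u$ and the step size equal $\ell$.

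Finally, do the following for $\beta'=\ell/2,\ell/4,\dots,\beta$. At this point $u$ and the step size equal $2\beta'$, and $y=2\min\{\beta',\bar\beta\}\mathbf 1$. By (C2) and monotonicity, the iteration is a vertex failure. Lower $u$ to $\beta'$ by one move, which gains $3\beta'^2/2$ and whose failure holds for the same reason. If $\beta'\le\bar\beta$, run stage $\beta'$ of $\varphi$.

The stage ends at $(\beta\mathbf 1,\beta)$, as required. It contains every stage $\beta'$ of $\varphi$ with $2\beta\le\beta'\le\bar\beta$, together with the vertex failure that follows it.

### Counting the vertex failures

Let $k=\lceil n/5\rceil-1$, and let $q$ be a large integer. Starting from dimension one, build cascades $\varphi_0,\dots,\varphi_k$ with sizes and top steps
$$
\ell_i=\ell_0\,2^{qm_i},\qquad\bar\beta_i=\ell_0\,2^{-qi-1},\qquad\text{where } m_0=0,\quad m_{i+1}=2m_i+i+3 .
$$
Choose $\ell_0$ so that $\ell_k=1/4$. The first $q$ stages of $\varphi_{i+1}$ have $\beta\ge\ell_02^{-q(i+2)}$, whereas $\ell_i^2/\ell_{i+1}=\ell_02^{-q(i+3)}$. For large $q$ they satisfy (A.1), and we take them to be long. Each then contains the first $q$ stages of $\varphi_i$. By induction, the first $q$ stages of $\varphi_k$, with the failures that follow them, contain at least $q^{k+1}$ vertex failures.

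Use $f=\varphi_k$ on the first $5k+1$ coordinates of $[0,1]^n$. Start these at $2\bar\beta_k$, and keep the remaining coordinates at zero. By (C2), the step size first decreases from $1$ to $\bar\beta_k$. From then on the upper bounds are never in the working set, so the run above applies.

During stage $\beta$, the newest variable $s_1$ (or $y$, if $k=0$) and the corresponding partial derivative are both at least $\beta$. Hence $\chi\ge\beta^2\ge2^{-Cq}$ throughout the first $q$ stages. We can therefore take $q$ proportional to $\log(1/\epsilon)$, which proves the theorem. □

## B Proof of Theorem 7.3

We force the method to follow a long lattice path inside the face. Let $\phi(s)=\min\{s,\sqrt{12s}\}$. This function is concave and vanishes at zero, so it is subadditive.

**Lemma B.1** *For $d\in\{1,2,3\}$ and large $R$, there is a path $y_0=0,y_1,\dots,y_N$ with unit steps in $\mathbb Z^d\cap[0,R]^d$ such that*
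$$
\|y_i-y_l\|_1\ge\phi(|i-l|)\qquad\text{for all }i,l. \tag{B.1}
$$
*Its length $N$ is $\Omega(R)$, $\Omega(R^2/\log^2R)$, and $\Omega(R^2)$ for $d=1,2,3$, respectively.*

**Proof.** We build paths that join opposite corners of boxes, starting from a single point. At step $k\ge0$, place three copies of the current box along axis $1+(k\bmod d)$, with gaps $w_k=72\cdot3^{\lceil k/2\rceil}$. Reflect the middle copy in all the other coordinates. Two straight segments of length $w_k$ then join the three paths into one, which connects opposite corners of the new box.

The lengths satisfy $N_{k+1}=3N_k+2w_k$. Thus $48\cdot3^k\le N_k\le144\cdot3^k$ for $k\ge1$, and $w_k^2\ge12N_{k+1}$.

Consider two points of the new path. If a whole connecting segment lies between them, their distance is at least $w_k\ge\phi(N_{k+1})$. Otherwise, the path between them consists of at most one piece inside a copy and parts of the adjacent segments. The $\ell_1$ distances of these pieces add up, so (B.1) follows by induction and subadditivity.

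After $dK$ steps, the sides of the box are at most $C3^K\sum_{l<K}3^{(d/2-1)l}$. For $d=1,2,3$, this is $\mathcal O(N)$, $\mathcal O(\sqrt N\log N)$, and $\mathcal O(\sqrt N)$, respectively. Take the largest $K$ for which the box fits in $[0,R]^d$. □

Let $x_0$ lie in the relative interior of $\Phi$, and choose $\alpha_0\le1$ with $I(x_0,2\alpha_0)=I(x_0,0)$. Identify the subspace $S$ parallel to $\Phi$ isometrically with $\mathbb R^j$. Generate $T(x_0,0)$ by $\pm e_1,\dots,\pm e_j$ and unit generators of $T(x_0,0)\cap S^\perp$. Fix any unit generators for the other cones. Assumption 2.2 then holds with $p=1$ [7, Section 3].

Choose $\alpha=2^{-q}\alpha_0$, with $q$ an integer, so that $\epsilon<\alpha\alpha_0\le2\epsilon$. Take the path of Lemma B.1 with $d=\min\{j,3\}$ and $R=2^{q-1}$. Let $Y\subset\mathbb Z^j$ consist of the lattice points within distance $2$ of the path and the points $\pm2^le_i$ with $0\le l\le q$. Define $h(y_i)=-2i$, and at the other points of $Y$ put
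$$
h(y)=\max_i\big(-2i-\|y-y_i\|^2\big).
$$
By (B.1), $\|y_i-y_l\|^2\ge\phi(|i-l|)^2/3\ge4|i-l|-12$. Hence $2|i-l|\le\|y-y_i\|^2+\|y-y_l\|^2+6$ for every $y$. It follows that
$$
|h(y)+2i|\le\|y-y_i\|^2+6\qquad\text{for all }y\in Y\text{ and all }i .
$$

Take distinct $y,y'\in Y$. After exchanging them if necessary, some $i$ satisfies $\|y-y_i\|\le2\|y-y'\|$. This is clear if one of them is within distance $2$ of the path, and otherwise $i=0$ works. Consequently $|h(y)-h(y')|\le25\|y-y'\|^2$, and
$$
|h(y')-h(y)-e_1^\top(y'-y)|\le26\|y-y'\|^2 .
$$

The Whitney–Glaeser theorem [5] applies to prescribed values and Lipschitz gradients that satisfy such a quadratic Taylor estimate. It extends them to a function on $\mathbb R^j$ whose gradient has a Lipschitz constant depending only on $j$ and the constants in the data. We thus extend $h$, with $\nabla h=e_1$ on $Y$, and set
$$
f(x)=\alpha^2h\big(P_\Phi(x-x_0)/\alpha\big).
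$$
Assumption 2.1 holds with constants independent of $\epsilon$.

The points $x_0+\alpha y_i$ lie within distance $\alpha_0$ of $x_0$. At each of them, the working set is $I(x_0,0)$ for all step sizes up to $\alpha_0$. The displacement $-\alpha_0e_1$ is feasible there, so $\chi\ge\alpha\alpha_0>\epsilon$.

Directions in $S^\perp$ never succeed. A coordinate step from $y_i$ to $y\in Y$ succeeds exactly when $h(y)<-2i-\|y-y_i\|^2$. This excludes all points off the path and all earlier points on it. It also excludes $y_{i+s}$ for $s\ge2$, since along an axis $\|y_{i+s}-y_i\|^2\ge\phi(s)^2\ge2s$. The step to $y_{i+1}$ does succeed.

The step size therefore decreases to $\alpha$ at $x_0$. The method then follows the path, and each of its $N$ successes is followed by a failure with $\Phi_k=\Phi$. Since $R=\Theta(1/\epsilon)$, the theorem follows from Lemma B.1. □
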